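# Limits of distributed inference for Gaussian processes with a slowly varying range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed methods for big spatial data integrate short summaries of local models, on the premise that little information is lost when correlation is short ranged. We show that this premise can fail for the nonstationary squared exponential covariance of Paciorek and Schervish, even when the range varies slowly between two values in any fixed ratio other than one. The results concern constructed designs of $S$ lattice sites, with a correlation length of order $(\log S)^{1/2}$ spacings and a polynomially small nugget. In every dimension $d\ge2$, we give a design and a covariate effect on the range for which any procedure passing $B\ge1$ bits per replicate across a specified hyperplane keeps at most a fraction $BS^{-(1-1/d)}$ of the Fisher information, up to logarithmic factors. With a constant range, the same design needs no communication. In three dimensions, estimating such an effect to within a polynomial factor of the efficient standard error in time $S^{\theta}$, $\theta<4/3$, would give a subquadratic test of solvability for general polynomially bounded sparse linear systems. The same is true of evaluating the likelihood.

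## 1 Introduction

This work is motivated by voxel-level models of brain functional connectivity, in which the range of spatial correlation changes between regions and with covariates. The full Gaussian likelihood of $S$ voxels is too expensive to evaluate directly. Hector, Reich and Eloyan (2023) therefore proposed Multi-Resolution Recursive Integration (MRRI), which fits local likelihoods on a recursive partition and passes low-dimensional estimating functions up the resulting tree. They proved asymptotic normality as the number of replicates grows. Their aim of joint statistical and computational efficiency raises a question that this theory leaves open: can any procedure of this kind match the full likelihood in their nonstationary model?

There are good reasons to expect so. Composite likelihoods (Varin et al., 2011), nearest-neighbour processes (Datta et al., 2016) and multi-resolution approximations (Katzfuss, 2017) all exploit locality of dependence. Screening, the near irrelevance of distant observations given nearby ones, has been studied for stationary kriging (Stein, 2011) and yields nearly linear algorithms for covariances of elliptic type (Schäfer et al., 2021). Hardness results for kernel methods such as those of Backurs et al. (2017) use a growing dimension. A model in fixed dimension, with Gaussian decay of correlation and a slowly changing range, appears to be an easy case.

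We show that it is not, when the range parameter is of order $\log S$ and the nugget is a sufficiently large negative power of $S$. There are three results.

1. On a complete grid, one straight interface between two ranges destroys screening at distances comparable, up to logarithms, to the side of the domain (Theorem 1). With a constant range, screening holds for every design (Proposition 1).
2. For a covariate effect on the range in a constructed design, the efficiency of every distributed procedure is bounded by its communication across a hyperplane (Theorem 2). The bound needs no complexity assumption and holds for any number of replicates and of rounds.
3. In three dimensions, a fixed network of interfaces can encode an arbitrary polynomially bounded sparse linear system through the positions of added sites. Even very crude approximations to efficient estimation are then as hard as deciding that system (Theorem 3).

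To our knowledge these are the first lower bounds of this kind for a standard nonstationary covariance.

Several earlier ideas are used. Lu and Vetterli (2009) and Aldroubi et al. (2020) observed that grid samples of a heat flow have blind frequencies. Our main step shows that a spatial change of range makes the amplitude of such a frequency rigid over long distances. The information inequality in Appendix C is a local version of one of Hadar et al. (2019). Reductions from general to structured linear systems follow Kyng and Zhang (2017); see Augenstein (2026) for a recent example. Lemma 7 is close to the universality results of De Loera and Onn (2006) for three-way tables and Ding et al. (2022) for simplicial complexes.

Section 2 sets up the model and treats screening. Section 3 gives the limits on statistical and computational efficiency. Section 4 returns to the application, and Section 5 discusses the assumptions. All proofs are in the appendices.

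## 2 Nonstationary Model Framework

### 2.1 Problem set-up

We observe independent replicates $y_i(s)=\alpha_i(s)+\epsilon_i(s)$, $i=1,\dots,N$, at a set $\mathcal S\subset\mathbb R^d$ of $S$ sites. The errors are independent $\mathcal N(0,\sigma^2)$. The process $\alpha_i$ is centered Gaussian with covariance

$$
C(s,s')=2^{d/2}\left[\frac{\rho(s)\rho(s')}{\{\rho(s)+\rho(s')\}^2}\right]^{d/4}\exp\left\{-\frac{2\|s-s'\|^2}{\rho(s)+\rho(s')}\right\}. \tag{1}
$$

This is the covariance of Higdon et al. (1999) and Paciorek and Schervish (2006), in the form used by Hector et al. (2023), with unit variance. We call $\rho$ the range, so that the correlation length is $\rho^{1/2}$. We write $\Sigma$ for the covariance matrix of one replicate.

Fix $d\ge2$ and any $\kappa\in(0,1)$. For a domain with side of order $n$, put

$$
L=\lceil\Lambda\log n\rceil,\quad G=\lfloor\varepsilon L\rfloor,\quad P=2L^2,\quad \sigma=e^{-C_1L},\quad u=e^{-\pi^2L/8}. \tag{2}
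$$

The constants $\varepsilon$ and $C_1$ depend only on $d$ and $\kappa$ and are fixed in Appendix A. In each theorem, $\Lambda\ge1$ is a sufficiently large constant, and $n$ is sufficiently large in terms of all constants.

A *profile* is a function $\rho$ with values in $[\kappa L,L]$. We always prescribe $\rho=L$ on one set and $\rho=\kappa L$ on another at distance at least $G$. The profile may be two-valued. It may also be smooth with $\|\nabla\log\rho\|=O(1/L)$, in which case it changes by a vanishing fraction over one correlation length.

### 2.2 Local and Whole Data Perspectives

We first record that neither the Gaussian shape of (1) nor a small nugget obstructs local prediction by itself.

**Proposition 1.** *Let $\rho\equiv L$, let $\mathcal S$ be any set of $S$ sites, and let $\sigma,\tau\in(0,1)$. Predicting $y(s_0)$, $s_0\in\mathcal S$, from the other sites within distance*
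$$C_d\,\tau^{-1}L^{1/2}\log^{3/2}\{3S/(\tau\sigma)\}$$
*gives a kriging variance at most $1+\tau$ times that from all other sites.*

Under (2), this distance is $O(\log^2n)$ for fixed $\tau$. A single interface changes the conclusion.

**Theorem 1.** *Assume (2), with $\rho(s)=L$ for $s_2\le0$ and $\rho(s)=\kappa L$ for $s_2>G$. Let $s_0=(1/2,0,\dots,0)$. Let $V(R)$ be the variance of $y(s_0)$ given the observations at all $s\in\{-n,\dots,n\}^d$ with $|s_1|\le R$. Then*
$$\frac{V(R)}{V(n)}\ge\frac{n}{3L^3R},\qquad L^2\le R\le n.$$

The mechanism is as follows. The wave $\sin(\pi s_1)$ vanishes on the grid and keeps its shape under Gaussian smoothing of any width, so grid observations never see it. With a single range they also miss $a(s_1)\sin(\pi s_1)$ for any slowly varying amplitude $a$. Further smoothing adds a multiple of $a'(s_1)\cos(\pi s_1)$, which the grid does see. Near an interface both ranges are available by extrapolation, so the data nearly determine $a'$ while leaving $a$ unknown. The amplitude then acts as one random effect shared by an entire line.

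## 3 Limits of Recursive Model Integration

### 3.1 Statistical Efficiency

Let $\mathcal Z=P\{0,\dots,\lfloor n/P\rfloor-1\}^{d-1}$, $J=|\mathcal Z|$ and $x_0=\lfloor n/2\rfloor-1/2$. For each $z\in\mathcal Z$, the design contains the tube

$$\{-n,\dots,n\}\times\big(z+\{0,\dots,2G\}^{d-1}\big)$$

and two added sites, $(-x_0,z)$ and $(x_0,z)$. Thus $J\ge S^{1-1/d}/(\log S)^{O(1)}$.

Let $\rho_0$ be a profile that depends only on $s_2$, has period $P$, equals $L$ at $s_2=0$ and equals $\kappa L$ on $[G+1,2G]$. The parameter of interest is $\gamma$ in

$$\log\rho(s)=\log\rho_0(s)+\gamma X(s),$$

where $X$ is the indicator of the $J$ sites $(-x_0,z)$. Everything except $\gamma$ is known.

One worker holds all replicates at sites with $s_1<0$, and another holds the rest. They may share random numbers, compute without limit and exchange messages over any number of rounds. The *efficiency* of a worker is the Fisher information at $\gamma=0$ in its own data, the messages and the shared random numbers, divided by that in the whole data. By the Cramér–Rao inequality, this bounds the relative efficiency of every locally unbiased estimator it can report.

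**Theorem 2.** *Fix $K>0$ and assume (2), with $\Lambda$ large in terms of $K$. For every $N\ge1$ and every protocol that exchanges at most $BN$ bits, each worker has efficiency at most*
$$\frac{3B}{J}+S^{-K}.$$
*If $\rho_0$ is replaced by the constant $L$, with the same sites and nugget, the first worker has efficiency $1-o(1)$ without communication.*

Suppose the first split of an MRRI partition is along $s_1=0$. If the dimension of the estimating functions, the number of sets per split, the depth and the numerical precision are polylogarithmic in $S$, then so is $B$. The efficiency is then at most $S^{-(1-1/d)+o(1)}$. Better weights, nonlinear summaries and more replicates do not change this.

The exponent $1-1/d$ cannot be raised. The score is the sum of the score of the first half and the conditional score of the second. The latter involves the first half only through a conditional mean and its derivative, and both are negligible beyond distance $L^2$ from the hyperplane. Sending that boundary layer takes $S^{1-1/d}(\log S)^{O(1)}$ bits per replicate.

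### 3.2 Computational Efficiency

Theorem 2 concerns a specified split, and a partition that follows the tubes avoids it. The next result applies to all algorithms.

Let $d=3$. Call $P\mathbb Z+[1,3G]$ the *bands* and $P\mathbb Z+[G+1,2G]$ the *cores*. Fix a profile, computable in time $n^{o(1)}$ per site, that equals $L$ where at least two coordinates lie outside the bands and $\kappa L$ where at least two lie in the cores. A *wireframe model* has this profile, the complete grid $\{-n,\dots,n\}^3$, and added sites at some centers of grid cells.

Fix $c_0\ge1$. A *linear system of size $\nu$* consists of an integer matrix $A$ with at most $\nu$ rows, columns and nonzero entries, and an integer vector $b$. All entries are bounded by $\nu^{c_0}$, and one of the following is promised:

- *solvable:* $Ax=b$ for some $x$ with $\|x\|_\infty\le\nu^{c_0}$;
- *unsolvable:* $\|Ax-b\|_\infty\ge\nu^{-c_0}$ for every $x$.

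Time counts arithmetic operations, elementary functions and random draws at unit cost.

**Theorem 3.** *Fix $c_0,K\ge1$ and assume (2), with $\Lambda$ large in terms of $c_0$ and $K$. From a linear system of size $\nu$ one can construct, in time $\nu^{3/2+o(1)}$, a wireframe model with $S=\nu^{3/2+o(1)}$ sites, an added site $s_0$ and a number $t>0$ with the following property. The variance $V$ of $y(s_0)$ given all other observations is at least $S^Kt$ if the system is solvable, and at most $S^{-K}t$ if it is unsolvable.*

*Suppose a randomized algorithm performs any one of the following tasks on all wireframe models, with probability at least $2/3$ and in time $O(S^\theta)$, $\theta\ge1$.*

1. *From one replicate in which $\rho(s_0)=Le^\gamma$ for an unknown $\gamma\in[0,u]$, return $\hat\gamma$ with $|\hat\gamma-\gamma|\le S^KI(\gamma)^{-1/2}$, where $I$ is the Fisher information.*
2. *Evaluate the log-likelihood with additive error at most $1$.*
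3. *Approximate $V$ to within a factor smaller than $S^K$.*

*Then linear systems of size $\nu$ can be decided, with probability at least $2/3$, in time $\nu^{3\theta/2+o(1)}$.*

The first task is statistically easy: Appendix D gives an estimator with error $O_p\{I(\gamma)^{-1/2}\}$. Only its cost is at issue.

Conjugate gradients handle general sparse systems in $O(\nu^2)$ arithmetic operations, and Kelner (2026) gives a comparable bit complexity under polynomial conditioning. We know of no exponent below $2$ that is valid for all $c_0$. Bafna and Vyas (2021) derive quadratic hardness of a closely related decision problem, without the polynomial bounds, from a conjecture on matrix rank. If the exponent $2$ is optimal, none of the three tasks admits an exponent below $4/3$ that is valid for all $\Lambda$.

For comparison, nested dissection (Lipton et al., 1979) evaluates the likelihood in $S^{2\omega/3+o(1)}$ operations once negligible covariances are dropped, where $\omega$ is the matrix multiplication exponent. The two exponents meet if $\omega=2$.

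## 4 Implications for Brain Functional Connectivity

The theorems show that covariance (1) alone cannot support a general guarantee of statistical and computational efficiency. Such a guarantee needs further conditions on the nugget, the range, the design or the covariates.

They do not show that the analysis of Hector et al. (2023) was inefficient. Its fitted nugget variance, about $e^{-4.05}$, is far from the regime (2). Its covariates also act on whole regions, whereas ours acts on a thin set of sites.

## 5 Discussion

A polynomially small nugget is needed for dependence of polynomial extent on these designs. The condition number of $\Sigma$ is $O(L^{d/2}\sigma^{-2})$, so by Demko et al. (1984) the precision matrix decays on a scale $\sigma^{-1}L^{O(1)}$. We have not optimized the constants in (2), and the statements are asymptotic.

The proofs use the analyticity of the Gaussian kernel, whose other drawbacks are discussed by Karvonen and Oates (2026). We do not know whether nonstationary Matérn models of fixed smoothness show a similar effect.

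## Appendix A. Interfaces

Constants $C,c>0$ may depend on $d$ and $\kappa$, and in Appendix D on $c_0$, but never on $\Lambda$. We write $a\preceq b$ for $a\le n^Cb$. A quantity $\preceq e^{-cL}$ is below any prescribed power of $1/n$ when $\Lambda$ is large. Also, $e^{-L^2}$ is eventually smaller than any fixed power of $\sigma$.

Define unit vectors in $L^2(\mathbb R)$, with their unitary Fourier transforms, by

$$g_{x,\rho}(t)=\Big(\frac4{\pi\rho}\Big)^{1/4}e^{-2(t-x)^2/\rho},\qquad \hat g_{x,\rho}(\xi)=\Big(\frac{\rho}{4\pi}\Big)^{1/4}e^{-\rho\xi^2/8-i\xi x}.$$

Since $|\hat g_{x,\rho}|^2$ is the $\mathcal N(0,2/\rho)$ density,

$$\|\hat g_{x,\rho}1_{\{|\xi|\ge a\}}\|\le e^{-\rho a^2/8}. \tag{3}$$

Put $g_x=g_{x,L}$ and $h_x=g_{x,\kappa L}$, with tensor products for vector subscripts, and put $k_s=\bigotimes_a g_{s_a,\rho(s)}$. Then $C(s,s')=\langle k_s,k_{s'}\rangle$. We may therefore take $\alpha(s)=W(k_s)$ for a white noise $W$.

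Let $\mathcal G$ be the set of integer sites in the design. Let $|f|_{\mathcal G}$ be the standard deviation of $W(f)$ given $y(\mathcal G)$, so that

$$|f|_{\mathcal G}^2=\min_c\Big\{\Big\|f-\sum_{s\in\mathcal G}c_sk_s\Big\|^2+\sigma^2\|c\|^2\Big\}.$$

This is a norm bounded by $\|f\|$. The Cauchy–Schwarz inequality and the ridge regression identity give

$$\langle f,w\rangle^2\le|f|_{\mathcal G}^2\Big\{\|w\|^2+\sigma^{-2}\sum_{s\in\mathcal G}\langle k_s,w\rangle^2\Big\}, \tag{4}$$

$$x^\top\Sigma^{-1}x=\min_w\Big\{\|w\|^2+\sigma^{-2}\sum_{s\in\mathcal S}(x_s-\langle k_s,w\rangle)^2\Big\}. \tag{5}$$

When $x$ is the indicator of one site, (5) is the reciprocal of the kriging variance at that site.

Call $f$ *observed* if $f=\sum_{s\in\mathcal G}c_sk_s$ with $\sum|c_s|\le e^{CL}$. The finitely many constants $C$ that arise in this way below depend only on $d$ and $\kappa$. Fix $C_1$ so that $\sigma e^{CL}\le u^2$ for all of them. Observed vectors then satisfy $|f|_{\mathcal G}\le u^2$. Fix $\varepsilon$ small enough for Lemmas 1 and 6.

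**Lemma 1 (extrapolation).** *There is $\delta_1\in(0,1/2]$ such that the following holds. If $\kappa L\le\rho\le2L$ and $\mathcal I$ is a set of $G$ consecutive integers within distance $3G$ of $x$, there are real $c_j$ with*
$$\Big\|g_{x,\rho}-\sum_{j\in\mathcal I}c_jh_j\Big\|\le e^{-\delta_1L},\qquad\sum_j|c_j|\le e^{CL}.$$

*Proof.* Put $\lambda=(\kappa L/2)^{1/2}$ and $\zeta=\lambda\xi$. The map $f\mapsto\hat f/\hat h_x$ is an isometry into $L^2$ of the standard normal law of $\zeta$. It sends $h_{x+\lambda t}$ to $E(t)=e^{-i\zeta t}$, and $g_{x,\rho}$ to

$$\psi=\{\rho/(\kappa L)\}^{1/4}e^{-a\zeta^2},\qquad a=\frac{\rho-\kappa L}{4\kappa L}\in\Big[0,\frac1{2\kappa}\Big].$$

We have $\mathbb E\,e^{-a\zeta^2+z\zeta-z^2/2}=(1+2a)^{-1/2}e^{-az^2/(1+2a)}$. Hence the odd Hermite coefficients of $\psi$ vanish, and the normalized coefficient of degree $2j$ has size at most $C\{2a/(1+2a)\}^j\le C(1+\kappa)^{-j}$. The projection $\psi_0$ of $\psi$ on polynomials of degree at most $G/2$ therefore satisfies $\|\psi-\psi_0\|\le C(1+\kappa)^{-G/4}$.

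Write $\psi_0=\sum_{r\le G/2}b_rE^{(r)}(0)$, with $b_r$ real. The coefficient of $\zeta^r$ in the normalized Hermite polynomial of degree $k=r+2l$ has size $\sqrt{k!}/(2^l\,l!\,r!)\le2^{k/2}/\sqrt{r!}$. Since $\|\psi_0\|\le1$, we get $|b_r|\le2^G/\sqrt{r!}$.

Let $p$ be the Lagrange interpolant of $E$ at the nodes $(j-x)/\lambda$, $j\in\mathcal I$. The nodes and $0$ lie in an interval of length $D=6G/\lambda$, and $D^2\le72\varepsilon G/\kappa$. Also $\|E^{(G)}(t)\|\le2^{G/2}\sqrt{G!}$. The interpolation remainder, applied to every real linear functional of $E$, gives

$$\|E^{(r)}(0)-p^{(r)}(0)\|\le2^{G/2}\sqrt{G!}\,\frac{D^{G-r}}{(G-r)!}.$$

Consequently, for small $\varepsilon$,

$$\Big\|\psi_0-\sum_rb_rp^{(r)}(0)\Big\|\le4^G\sum_{r\le G/2}\frac{D^{G-r}}{\sqrt{(G-r)!}}\le G\,4^G\Big(\frac{144e\varepsilon}{\kappa}\Big)^{G/4}\le e^{-G}.$$

This gives the approximation. On the disc $|t|\le G/\lambda$, each Lagrange basis polynomial is bounded by $(8G)^{G-1}/(G-1)!\le(8e)^G$. Cauchy's estimate then gives $|c_j|\le(16e)^G\sum_{r\le G/2}\sqrt{r!}\,(\lambda/G)^r\le e^{CL}$. ∎

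Put $\delta_2=\kappa\delta_1/4$.

**Lemma 2 (two ranges).** *We have $g_{-1/2}+g_{1/2}=p+q+v$, where $p$ is a combination of the $g_j$ and $q$ of the $h_j$, over integers $|j|\le n/4$, with absolute coefficient sums at most $CL^2$, and*
$$\|q\|\le Cue^{\delta_1L/2},\qquad\|v\|\le Cue^{-\delta_2L}.$$

*Proof.* Let $t=(1-\kappa)L/8$ and $\eta=\delta_1/\pi$. Note that $e^{t\xi^2}\hat g_0=\kappa^{-1/4}\hat h_0$. Take a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\eta,\eta]$ and supported in $[-2\eta,2\eta]$. Define an even $2\pi$-periodic function by

$$\Psi(\pi+z)=-2\chi(z)e^{-t(\pi^2+z^2)}\frac{\sin(z/2)}{\sinh(2\pi tz)},\qquad|z|\le\pi,$$

and set $R(\xi)=2\cos(\xi/2)-\Psi(\xi)e^{t\xi^2}$. Direct substitution gives

$$R(\pi+z)-R(-\pi+z)=4\{\chi(z)-1\}\sin(z/2),$$

which vanishes for $|z|\le\eta$. The periodic extension $\Phi$ of $R|_{[-\pi,\pi]}$ is therefore smooth and equals $R$ on $|\xi|\le\pi+\eta$. Moreover $|\Psi|\le e^{-t\pi^2}$ and $|\Phi|\le3$.

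Define $\hat p=\Phi\hat g_0$, $\hat q=\kappa^{-1/4}\Psi\hat h_0$ and $\hat v=(R-\Phi)\hat g_0$. These add up to the transform of $g_{-1/2}+g_{1/2}$. Now $\hat q$ vanishes on $|\xi|<\pi-2\eta$ and $\hat v$ on $|\xi|<\pi+\eta$. By (3),

$$\|q\|\le Ce^{-t\pi^2-\kappa L(\pi-2\eta)^2/8}\le Cue^{\delta_1L/2},$$

$$\|v\|\le5e^{-L(\pi+\eta)^2/8}+Ce^{-t\pi^2-\kappa L(\pi+\eta)^2/8}\le Cue^{-\delta_2L}.$$

The Fourier series of $\Phi$ and $\Psi$ express $p$ and $q$ in terms of the $g_j$ and $h_j$, with real coefficients. All derivatives of $z/\sinh z$ are bounded on the real line, so the $r$th derivatives of $\Phi$ and $\Psi$ are $O_r(L^r)$. The $j$th coefficients are thus $O_r\{L^r(1+|j|)^{-r}\}$. Taking $r=2$ bounds their sums. Taking $r$ large in terms of $\Lambda$ shows that the terms with $|j|>n/4$ have total norm at most $u^2$. We move those terms into $v$. ∎

Call $z\in\mathbb Z^{d-1}$ *guided* if, for every integer $|j|\le n$, the set $\mathcal G$ contains $(j,z)$ with range $L$, and contains $(j,z')$ with range $\kappa L$ for all $z'\in z+\{G+1,\dots,2G\}^{d-1}$.

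**Lemma 3 (rigidity).** *If $z$ is guided and $x,x'\in(\mathbb Z+1/2)\cap[-n/2,n/2]$, then*
$$\big|\{\sin(\pi x)g_x-\sin(\pi x')g_{x'}\}\otimes g_z\big|_{\mathcal G}\le Cnue^{-\delta_2L}.$$

*Proof.* Lemma 1 in each coordinate gives a combination $\tilde g$ of the $h_{z'}$ with $\|g_z-\tilde g\|\le Ce^{-\delta_1L}$. Translate Lemma 2 by an integer $|j|\le n/2$ to obtain

$$(g_{j-1/2}+g_{j+1/2})\otimes g_z=p\otimes g_z+q\otimes\tilde g+q\otimes(g_z-\tilde g)+v\otimes g_z.$$

The first two terms are observed. The last two have norm at most $Cue^{-\delta_2L}$. Add at most $n$ such identities with alternating signs. ∎

**Lemma 4 (range derivative).** *Suppose $\mathcal G$ contains a cube of $G^d$ sites of range $\kappa L$, with each coordinate within $3G$ of that of $s_0$. Let $k^\gamma$ be $k_{s_0}$ with range $Le^\gamma$, and let a dot denote $\partial/\partial\gamma$. Then $\|\dot k^\gamma\|^2=d/8$, and $|\dot k^\gamma|_{\mathcal G}\le Ce^{-\delta_1L/2}$ for $0\le\gamma\le u$.*

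*Proof.* Differentiation multiplies the transform by $\sum_a(1-\zeta_a^2)/4$, where the $\zeta_a$ are independent standard normal under $|\hat k^\gamma|^2$. This gives the norm, and similarly $\|\ddot k^\gamma\|\le C$.

Lemma 1 gives $|k^\gamma|_{\mathcal G}\le Ce^{-\delta_1L}$ for $0\le\gamma\le1/2$. A difference quotient with step $e^{-\delta_1L/2}$ gives the claim at $\gamma=0$. Finally, $\|\dot k^\gamma-\dot k^0\|\le Cu$ for $\gamma\le u$. ∎

**Lemma 5 (invisible waves).** *For an interval $\mathcal I$ and $z\in\mathbb R^{d-1}$, there is $w$ with $\|w\|^2\le(|\mathcal I|+2L^2)/(2u^2)$ such that, for every profile and up to an error of at most $e^{-L^2}$:*

- *$\langle k_s,w\rangle=0$ if $s_1\in\mathcal I$ is an integer;*
- *$\langle k_s,w\rangle=\sin(\pi s_1)$ if $s=(s_1,z)$, $s_1\in\mathcal I$ and $\rho(s)=L$;*
- *$\langle k_s,w\rangle=0$ if $s$ is at distance at least $L^2$ from the line $\mathbb R\times\{z\}$.*

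*Proof.* Restrict the function $(\pi L)^{-1/4}u^{-1}\sin(\pi t)$ to the $L^2$-neighbourhood of $\mathcal I$, and let $w$ be its tensor product with $g_z$. The norm bound is immediate. The first two claims follow from

$$\int g_{x,\rho}(t)\sin(\pi t)\,dt=(\pi\rho)^{1/4}e^{-\pi^2\rho/8}\sin(\pi x).$$

The effect of the restriction, and the inner product in the third claim, are Gaussian tails bounded by $Cu^{-1}e^{-L^3}$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Rescale so that $L=2$ and translate so that $s_0=0$. With $\phi$ the standard normal density on $\mathbb R^d$,

$$\|c\|_\Sigma^2:=c^*\Sigma c=\int\Big|\sum_sc_se^{i\xi\cdot s}\Big|^2\phi(\xi)\,d\xi+\sigma^2\|c\|^2.$$

Put $\ell=\log\{3S/(\tau\sigma)\}$, $T=C\ell^{1/2}$ and $a=\tau/(8T)$, with $C$ depending only on $d$. Multiplying $c_s$ by $e^{i\eta\cdot s}$, where $\|\eta\|\le a$, replaces $\phi(\xi)$ by $\phi(\xi-\eta)$. On $\|\xi\|\le T$ this is at most $e^{\tau/8}\phi(\xi)$. Its mass elsewhere is at most $\tau\sigma^2/(10S)$, while the squared sum is at most $S\sigma^{-2}\|c\|_\Sigma^2$. The multiplication therefore increases $\|c\|_\Sigma$ by a factor of at most $1+\tau/8$.

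Let $\eta$ be a sum of $k=\lceil C\ell\rceil$ independent vectors, each uniform on the centered cube of half-side $a/(k\sqrt d)$. Its characteristic function $\chi$ has $\chi(0)=1$, and $|\chi(s)|\le e^{-k}$ for $\|s\|\ge R=ekd/a$.

Let $c$ be the coefficients of the optimal kriging residual, so that $c_0=1$. By convexity, $\|\chi c\|_\Sigma\le(1+\tau/8)\|c\|_\Sigma$. Deleting the entries of $\chi c$ beyond distance $R$ changes its norm by at most $e^{-k}(S+1)^{1/2}\sigma^{-1}\|c\|_\Sigma\le\tau\|c\|_\Sigma/8$. The result is the residual of a local predictor with the required variance. ∎

*Proof of Theorem 1.* Use Lemma 5, with $\mathcal I=[-R,R]$ and $z=0$, in (5). This gives $1/V(R)\le3R/u^2$.

For the upper bound, let $r=\lfloor n/(4L)\rfloor$. Let $\varphi$ be the mass function of a sum of $L$ independent variables uniform on $\{0,\dots,r-1\}$, and put $f=\sum_j(-1)^j\varphi_jg_{j+1/2}$. Since $z=0$ is guided, Lemma 3 gives

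$$|(g_{1/2}-f)\otimes g_z|_{\mathcal G}\le Cnue^{-\delta_2L}.$$

The ratio $|\hat f/\hat g_0|$ is at most $1$ everywhere. It is at most $(\pi/L)^L$ at distance more than $L/r$ from the odd multiples of $\pi$. As $L^2/r\to0$,

$$\|f\|^2\le CL^{3/2}u^2/r+(\pi/L)^{2L}\le CL^{5/2}u^2/n.$$

For $\Lambda\ge2/\delta_2$ it follows that $V(n)\le\sigma^2+(\|f\|+Cnue^{-\delta_2L})^2\le L^3u^2/n$. ∎

## Appendix C. Proof of Theorem 2

We work at $\gamma=0$, first with one replicate. Call a matrix or a random vector *negligible* if its norm, or root mean square norm, is $\preceq e^{-cL}$. By equivalence of Gaussian moments, the inner product of a negligible Gaussian vector with a Gaussian vector of norm $\preceq1$ is negligible.

Let $y_-$ and $y_+$ be the data of the two workers. Let $Y\in\mathbb R^J$ collect the observations at the sites $(-x_0,z)$. Let $Z$ collect all other observations, and $Z_-$ those of them held by the first worker. Put

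$$V=\operatorname{Cov}(Y\mid Z),\qquad V_-=\operatorname{Cov}(Y\mid Z_-),\qquad e=V^{-1/2}\{Y-\mathbb E(Y\mid Z)\}.$$

**Step 1: the score.** Covariances between different tubes are at most $e^{-L^3}$. Deleting them leaves $J$ identical blocks and changes $\Sigma^{-1}$ by at most $S\sigma^{-4}e^{-L^3}$ in norm. Since $V^{-1}$ is a principal submatrix of $\Sigma^{-1}$, the matrix $vV^{-1}-I$ is negligible. Here $v$ is the variance of one coordinate of $Y$ given the rest of its own tube, including the other added site.

Let $D\in\mathbb R^J$ have coordinates $W(\dot k_{(-x_0,z)})$. By Lemma 4, $D_1=D-\mathbb E(D\mid Z_-)$ has norm $\preceq e^{-\delta_1L/2}$. By Gaussian decay of (1) and its derivatives, the same bound holds for $D_2=\mathbb E(D\mid y_+)$, and $\operatorname{Cov}(D)-(d/8)I$ is negligible.

Only the law of $Y$ given $Z$ depends on $\gamma$. Its mean has derivative $\mathbb E(D\mid Z)$. Its covariance has derivative $\Gamma V^{1/2}+V^{1/2}\Gamma^\top$, where $\Gamma=\operatorname{Cov}(D,e)=\operatorname{Cov}(D_1,e)$ is negligible. The score is therefore

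$$T=e^\top V^{-1/2}\{\mathbb E(D\mid Z)+\Gamma e\}-\operatorname{tr}(V^{-1/2}\Gamma).$$

It follows that

$$v^{1/2}T=D^\top e+\text{negligible},\qquad \mathbb ET^2=\{1+o(1)\}\frac{Jd}{8v}. \tag{6}$$

**Step 2: the first worker cannot predict $e$.** Each $z\in\mathcal Z$ is guided. Applying Lemma 3 to the two added sites gives $v\preceq u^2e^{-2\delta_2L}$. Applying Lemma 5 and (5) to the sites of the first worker shows that the diagonal entries of $V_-^{-1}$ are $\preceq u^{-2}$.

The vector $e$ is independent of $Z_-$ and has covariance $V^{1/2}$ with $Y-\mathbb E(Y\mid Z_-)$. Hence

$$\mathbb E\|\mathbb E(e\mid y_-)\|^2=\operatorname{tr}(VV_-^{-1})\preceq e^{-2\delta_2L}.$$

**Step 3: exact decoupling.** Let $\zeta\sim\mathcal N(0,I_J)$ be independent of everything else, let $\vartheta=e^{-\delta_1L/4}$, and put $D_0=D-D_2+\vartheta\zeta$. Then $D_0$ is independent of $y_+$.

The residual of $D_0$ on $y_-$ is $\vartheta\zeta$ plus the residual of $D_1-D_2$ on $y_-$. Its covariance is at least $\vartheta^2I$, and its covariance with $e$ has norm $\preceq\vartheta^2$. The projection of $e$ on this residual thus has norm $\preceq\vartheta$. Together with Step 2, this shows that $\mathbb E(e\mid y_-,D_0)$ is negligible.

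Put $e_0=e-\mathbb E(e\mid y_-,D_0)$, and define standard normal vectors

$$U=\operatorname{Cov}(D_0)^{-1/2}D_0,\qquad U'=\operatorname{Cov}(e_0)^{-1/2}e_0.$$

By (6),

$$(8v/d)^{1/2}\,T=U^\top U'+Q, \tag{7}$$

where $Q$ is centered and $r=(\mathbb EQ^2)^{1/2}\preceq e^{-cL}$.

Let $H=y_--\mathbb E(y_-\mid U)$ and $H'=y_+-\mathbb E(y_+\mid H)$. The vectors $U,H,H'$ are independent. The data $y_-$ are a function of $(U,H)$, and $y_+$ is a function of $(H,H')$. The vector $U'$ is linear in $(U,H,H')$ and independent of $(U,H)$, so it is a function of $H'$.

**Step 4: information in the messages.** Stack these vectors over the $N$ replicates, so that $U,U'\in\mathbb R^k$ with $k=NJ$. Include all random numbers of the protocol in $H$, and let $\Pi$ be the transcript.

Given $H$, the inputs $(U,H')$ that produce a given transcript form a product set. Hence $U$ and $H'$ are independent given $(\Pi,H)$. Let $\Omega,\Omega'$ be the covariances of $U,U'$ given $(\Pi,H)$, and let $\mu=\mathbb E(U\mid\Pi,H)$. Then $\mathbb E(U^\top U'\mid\Pi,H,H')=\mu^\top U'$, and

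$$
\begin{aligned}
\mathbb E(\mu^\top U')^2&=k-\mathbb E\{(U-\mu)^\top U'\}^2\le k-\mathbb E\operatorname{tr}(\Omega\Omega')\\
&\le-\mathbb E\log\det(\Omega\Omega')\le2\,\mathrm I(U,U';\Pi\mid H)\le2BN\log2 .
\end{aligned}
$$

Here $\mathrm I$ is mutual information. The second inequality is $x\ge1+\log x$, applied to the eigenvalues of $\Omega\Omega'$. The third holds because the Gaussian law maximizes entropy for a given covariance. By symmetry, the same bound holds when we condition on $(\Pi,H,U)$.

The Fisher information in a statistic is the second moment of the conditional expectation of the score. What a worker sees is a function of $(\Pi,H,H')$ or of $(\Pi,H,U)$. The sum of the $N$ remainders in (7) has norm $rN^{1/2}$. The efficiency is therefore at most

$$\left\{\frac{(2B\log2)^{1/2}+r}{J^{1/2}-r}\right\}^2\le\frac{3B}J+3r^2,$$

and $3r^2\le S^{-K}$ for large $\Lambda$.

**Step 5: constant range.** The proofs of Lemmas 1 and 4 remain valid with $\kappa$ replaced by $1$, with the same constants. So (6) holds when $\rho_0\equiv L$. It also holds for $y_-$ alone, with $v$ replaced by the variance $v_-$ given the first worker's part of the tube. Proposition 1 with $\tau=1/L$ involves a distance $O(L^3)$, which is less than $x_0$. Thus $v\le v_-\le(1+1/L)v$, and the efficiency tends to $1$. ∎

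## Appendix D. Proof of Theorem 3

### D.1 Junctions of three lines

**Lemma 6.** *There is a combination $\ell$ of the $g_j$, over integers $|j|\le L^2$ outside $[1,3G]$, with absolute coefficient sum at most $e^{CL}$ and $\|g_{1/2}-\ell\|\le u^{3/4}$.*

*Proof.* With $\operatorname{sinc}z=(\sin z)/z$, let

$$\varphi(z)=\operatorname{sinc}^L\Big\{\frac{\pi(z-1/2)}{10L}\Big\}\prod_{j=1}^{3G}\frac{j-z}{j-1/2}.$$

For real $z$ and $r=|z-1/2|$, the product has size at most $\prod_j(1+2r/j)\le[e\{1+2r/(3G)\}]^{3G}$. For small $\varepsilon$ this gives

$$|\varphi(z)|\le e^{L/100}\min\{1,(10L/r)^{L/2}\}.$$

For $|\xi|\le0.9\pi$, the function $\varphi(z)e^{-i\xi z}$ is square integrable and of exponential type at most $\pi$. The Shannon sampling formula at $z=1/2$ gives

$$e^{-i\xi/2}=\sum_jc_je^{-i\xi j},\qquad c_j=\varphi(j)\operatorname{sinc}\{\pi(1/2-j)\}.$$

These coefficients vanish for $1\le j\le3G$, and $\sum|c_j|\le CLe^{L/100}$. By (3),

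$$\Big\|g_{1/2}-\sum_jc_jg_j\Big\|\le CLe^{L/100}u^{0.81}=o(u^{3/4}).$$

The terms with $|j|>L^2$ have total norm at most $e^{-cL\log L}$ and may be dropped. ∎

Suppose $n\ge2(m+1)P$. For $1\le i\le m$, put $x_i=iP+1/2$, let $\ell_i$ be $\ell$ translated by $iP$, and put $r_i=g_{x_i}-\ell_i$. Each $\ell_i$ uses only integers outside the bands. Identify the cell $(i,j,k)\in\{1,\dots,m\}^3$ with the site $(x_i,x_j,x_k)$, which has range $L$. Define

$$f_1(j,k)=r_1\otimes g_{x_j}\otimes g_{x_k},\quad f_2(i,k)=g_{x_i}\otimes r_1\otimes g_{x_k},\quad f_3(i,j)=g_{x_i}\otimes g_{x_j}\otimes r_1.$$

We claim that

$$\big|g_{x_i}\otimes g_{x_j}\otimes g_{x_k}-f_1(j,k)-f_2(i,k)-f_3(i,j)\big|_{\mathcal G}\preceq ue^{-\delta_2L}. \tag{8}$$

The vector $\ell_i\otimes\ell_j\otimes\ell_k$ is observed. Up to an error of norm $Cu^{3/2}$, it equals

$$g_{x_i}\otimes g_{x_j}\otimes g_{x_k}-r_i\otimes g_{x_j}\otimes g_{x_k}-g_{x_i}\otimes r_j\otimes g_{x_k}-g_{x_i}\otimes g_{x_j}\otimes r_k.$$

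By symmetry, it remains to bound $(r_i-r_1)\otimes g_{x_j}\otimes g_{x_k}$. Since $x_i-x_1$ is even, an alternating sum of translates of Lemma 2 gives $r_i-r_1=p+q+v$, with $\ell_1-\ell_i$ absorbed in $p$. Here $\|q\|\preceq ue^{\delta_1L/2}$ and $\|v\|\preceq ue^{-\delta_2L}$. By subtraction, and since $\delta_1\le1/2$, we have $\|p\|\preceq u^{3/4}$.

Let $\tilde g$ approximate $g_{x_j}\otimes g_{x_k}$ from the adjacent cores, as in Lemma 1. By the definition of the wireframe profile, $p\otimes\ell_j\otimes\ell_k$ and $q\otimes\tilde g$ are observed. What remains has norm at most

$$Cu^{3/4}\|p\|+Ce^{-\delta_1L}\|q\|+\|v\|\preceq ue^{-\delta_2L}.$$

This proves (8). In words, given the grid, the process at the cells is nearly a three-way table with no three-factor interaction.

### D.2 Linear systems as three-way tables

For arrays $\beta=(\beta_1,\beta_2,\beta_3)$, write

$$F(i,j,k)=\beta_1(j,k)+\beta_2(i,k)+\beta_3(i,j).$$

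Each entry of $\beta$ belongs to one axis-parallel line of cells.

**Lemma 7.** *From a linear system of size $\nu$ one can construct, in time $\nu^{3/2+o(1)}$, an integer $m$ with $\nu^{1/2}\le m\le\nu^{1/2+o(1)}$, a set $\mathcal C\subset\{1,\dots,m\}^3$ and a cell $s_0\notin\mathcal C$ with the following properties.*

*(a) If the system is solvable, some $\beta$ with entries bounded by $\nu^C$ has $F=0$ on $\mathcal C$ and $F(s_0)=1$.*

*(b) If it is unsolvable, every $\beta$ has $|F(s_0)|\le\nu^C\max_{\mathcal C}|F|$.*

*Proof. Short equations.* Introduce a variable $x_*$. Compute each row of $Ax-bx_*$ by copying, adding and subtracting, using the binary expansions of the coefficients, and set the result to zero. Record each step as an equation, and replace repeated uses of a variable by a chain of copies.

This gives $O(\nu\log\nu)$ equations and variables. Each equation sets a signed sum of at most three distinct variables to zero, and each variable occurs in at most three equations. There are $O(\log\nu)$ successive doublings, so values and errors grow by a factor of at most $\nu^C$. A solvable system therefore gives a solution with $x_*=1$ and entries bounded by $\nu^C$. For an unsolvable system, $\|Ax-bx_*\|_\infty\ge\nu^{-c_0}|x_*|$, so $|x_*|$ is at most $\nu^C$ times the largest residual.

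*Boxes.* A box is a set $\{i,i'\}\times\{j,j'\}\times\{k,k'\}$ of eight cells. The alternating sum of $F$ over a box is always zero.

Using new indices each time, give each variable a cell and each equation a box. Assign the terms of an equation to distinct corners of its box, with even corners for plus signs and odd corners for minus signs. For each term, form the *link box* whose opposite corners are that term's corner and its variable's cell. Let $\mathcal C$ consist of all corners of these boxes other than variable cells and term corners, and let $s_0$ be the cell of $x_*$.

The identity for a link box shows that $F$ differs by at most $6\max_{\mathcal C}|F|$ between a term corner and its variable cell. The identity for an equation box then shows that the values of $F$ at the variable cells have residuals at most $25\max_{\mathcal C}|F|$. This proves (b).

For (a), we use the following fact. In a connected bipartite graph, vertex values with equal totals on the two sides can be written as sums of values on the incident edges. Solving along a spanning tree gives edge values bounded by the sum of the absolute vertex values.

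Put the value of each variable on one line through its cell, and zero on the other two. Use the fact to choose the twelve lines of each equation box so that its term corners take the values of their variables and its other corners vanish.

In a link box, the six lines through the two designated corners are now fixed. The other six lines form a hexagon through the remaining corners. They belong to no other box, because each is indexed by one index of the variable and one of the equation. With these six lines set to zero, the alternating sum of $F$ around the hexagon vanishes, since the two designated corners have equal values and opposite parity. The fact now lets us cancel $F$ on the hexagon.

*Compression.* Join two indices if they occur together in a variable cell or a box corner. This graph has $q=O(\nu\log\nu)$ vertices and degree bounded by a constant $\Delta$. We colour it so that distinct edges receive distinct pairs of colours, by a greedy argument of the kind in Lee and Mitchem (1987).

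Keep each colour class of size at most $\lceil q^{1/2}\rceil$, and give different colours to vertices within distance two. Exclude also any colour that would repeat a pair already used. These rules exclude at most $\Delta^2+q^{1/2}+\Delta^2\lceil q^{1/2}\rceil$ colours at each vertex. Thus $m=O(q^{1/2})$ colours and $O(q^{3/2})$ operations suffice.

Replace each index by its colour. Distinct lines in use remain distinct, and hence so do distinct cells. The linear forms $F$ at these cells are unchanged up to renaming their unknowns. Finally, increase $m$ to $\lceil\nu^{1/2}\rceil$ if necessary. ∎

### D.3 The variance gap

Take the least $n\ge2$ with $n\ge2(m+1)P$, and add to the grid the sites of $\mathcal C\cup\{s_0\}$. Then $S=\nu^{3/2+o(1)}$ and $\nu\le n^2$.

Suppose the system is solvable. For each of the $3m^2$ lines, take the function of Lemma 5 along that line with $\mathcal I=[-n,n]$. Combine these functions with the coefficients $\beta$ of Lemma 7(a). Since $\sin(\pi x_i)=1$, the result $w$ has $\langle k_s,w\rangle$ equal to the indicator of $s_0$, up to an error $\preceq e^{-L^2}$ at each site. Also $\|w\|\preceq u^{-1}$. By (5),

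$$u^2\preceq V. \tag{9}$$

Suppose the system is unsolvable. Let $w$ attain the minimum $1/V$ in (5) for the indicator of $s_0$, and set $\beta_a=\langle f_a,w\rangle$. By (5), $\langle k_s,w\rangle$ is within $\sigma V^{-1/2}$ of that indicator. By (4) and (8),

$$|F(s_0)-1|+\max_{\mathcal C}|F|\preceq ue^{-\delta_2L}V^{-1/2}.$$

Lemma 7(b) then gives

$$V\preceq u^2e^{-2\delta_2L}. \tag{10}$$

For large $\Lambda$, (9) and (10) prove the first assertion with $t=u^2e^{-\delta_2L}$, and hence the claim for task 3.

For task 2, evaluate the log-likelihood at $y=0$ with and without the site $s_0$. The difference is $-\tfrac12\log(2\pi V)$. Taking medians of a bounded number of runs gives the required success probability.

### D.4 Estimation

Let $\mu_\gamma$ and $V_\gamma$ be the conditional mean and variance of $y(s_0)$ given the other observations. Let $a_\gamma$ be the conditional standard deviation of $W(\dot k^\gamma)$. Then

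$$I(\gamma)=\frac{\mathbb E\dot\mu_\gamma^2}{V_\gamma}+\frac{\dot V_\gamma^2}{2V_\gamma^2},\qquad \mathbb E\dot\mu_\gamma^2=\frac38-a_\gamma^2,\qquad|\dot V_\gamma|\le2a_\gamma V_\gamma^{1/2}.$$

Lemma 4, applied to the cube of cores next to $s_0$, gives $a_\gamma\le Ce^{-\delta_1L/2}$ on $[0,u]$. On this interval, therefore,

$$\frac1{4V_\gamma}\le I(\gamma)\le\frac1{V_\gamma},\qquad|V_\gamma^{1/2}-V_0^{1/2}|\le Cue^{-\delta_1L/2}.$$

For large $\Lambda$, the bounds (9) and (10) thus hold uniformly in $\gamma\in[0,u]$. Write (9) as $V_\gamma^{1/2}\ge un^{-C_2}$ and put $\gamma_1=un^{-C_2-1}$.

Draw $\gamma$ uniformly from $\{0,\gamma_1\}$, simulate one replicate and run the algorithm. Record a success if $|\hat\gamma-\gamma|<\gamma_1/2$.

- If the system is unsolvable, (10) gives $S^KI(\gamma)^{-1/2}<\gamma_1/2$. The success probability is at least $2/3$.
- If it is solvable, the two laws have total variation distance at most $\int_0^{\gamma_1}I(\gamma)^{1/2}d\gamma\le1/n$. The success probability is at most $1/2+1/n$.

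A bounded number of repetitions decides the system.

To simulate, replace $W$ by independent normal variables on a mesh of spacing $1/L$, and truncate each $k_s$ at distance $L^2$. This takes $SL^{O(1)}$ operations. By Poisson summation and Gaussian tails, each covariance changes by at most $e^{-cL^3}$. Since the eigenvalues of $\Sigma$ are at least $\sigma^2$, the law changes by $o(1)$ in total variation. This proves the claim for task 1 and completes the proof of Theorem 3. ∎

Finally, we verify that task 1 can be done without a time limit. Let $\hat\gamma$ minimize $|y(s_0)-\mu_{\gamma'}|$ over $\gamma'\in[0,u]$. Then $|\mu_{\hat\gamma}-\mu_\gamma|\le2|y(s_0)-\mu_\gamma|=O_p(V_\gamma^{1/2})$. The derivative $\dot\mu_0$ is normal with variance $3/8-o(1)$, and $\dot\mu$ varies by $O_p(u)$ over $[0,u]$. Hence $\hat\gamma-\gamma=O_p\{I(\gamma)^{-1/2}\}$.
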